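# Minimum cost dynamic flow on a fixed graph: polynomial for bounded transit times, PSPACE-complete for unary transit times

Claude

*Autonomous unpublished manuscript*

**Abstract:** A minimum cost dynamic flow can be found by applying a static algorithm to the time-expanded network, but this takes time exponential in the encoding length of the horizon. We prove that, for time-independent arc data, there is an optimal solution whose kilter states run through a bounded number of periodic regimes. The bound depends only on the number of arcs and on the largest transit time. This gives an exact algorithm that is polynomial on every fixed graph with bounded transit times, for arbitrary capacities, lower bounds, costs and horizon. For one source and one sink, with zero lower bounds and nonnegative costs, the optimal cost can also be computed in polynomial time when the costs are bounded instead of the transit times. On the other hand, there is one fixed graph on which the problem is PSPACE-complete, even if the transit times are written in unary.

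**Keywords:** network flow, minimum cost flow, dynamic flow, kilter conditions, fixed-parameter algorithm, PSPACE-completeness.

## 1. Introduction

Consider a directed graph $G=(N,A)$ with $n$ nodes and $m$ arcs. Loops and parallel arcs are allowed, and no node is isolated. An arc $a$ has a lower bound $l(a)$, a capacity $c(a)\ge l(a)$, a cost $b(a)$ and a transit time $\tau(a)\ge0$.

For a horizon $T$, the *expanded network* $G_T$ has a node $(x,\theta)$ for each $x\in N$ and each period $\theta=0,\dots,T-1$. For $a=(x,y)$ it has an arc $(a,\theta)$ from $(x,\theta)$ to $(y,\theta+\tau(a))$ whenever both nodes exist. This arc has the bounds and the cost of $a$. Given supplies $v(i)$ at the nodes of $G_T$, the *minimum cost dynamic flow problem* is to

$$\text{minimize}\quad\sum_e b(e)f(e)$$

subject to

$$\sum_{e\text{ leaves }i}f(e)-\sum_{e\text{ enters }i}f(e)=v(i)\qquad\text{for all nodes } i \text{ of } G_T,$$

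$$l(e)\le f(e)\le c(e)\qquad\text{for all arcs } e \text{ of } G_T.$$

We use the following conventions:

1. The data, including $T$, are integers, written in binary unless stated otherwise. The length of the input is $L$.
2. Node $x$ has the same supply $v(x)$ in every period, apart from arbitrary additional supplies in periods $0$ and $T-1$. The supplies in $G_T$ sum to zero.
3. Storage at a node, where allowed, is represented by a loop with transit time 1.

Put $\bar\tau=\max(1,\max_a\tau(a))$ and $\bar b=\max(1,\max_a|b(a)|)$.

In the *source–sink problem* we have $l=0$ and $b\ge0$, a source $s$ without entering arcs and a sink $t$ without leaving arcs. A given amount $D$ must be sent from the copies of $s$ to the copies of $t$. This is a special case of the general problem: add free storage at $s$ and $t$, supply $D$ at $(s,0)$ and demand $D$ at $(t,T-1)$.

For node potentials $\pi$, the reduced cost of an arc $e=(i,j)$ is $b^\pi(e)=b(e)-\pi(i)+\pi(j)$. The arc is *in kilter* if $b^\pi(e)>0$ implies $f(e)=l(e)$ and $b^\pi(e)<0$ implies $f(e)=c(e)$.

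**THEOREM 1.1** (Fulkerson, 1961; Ahuja, Magnanti and Orlin, 1993) *A feasible flow is optimal if and only if some potentials put all arcs in kilter. In a connected network with a feasible flow, such a flow and such potentials can be chosen so that the arcs of some spanning tree have reduced cost zero and every other arc is at one of its bounds. For integer data this flow is integer.*

Ciupală (2005) obtained a polynomial out-of-kilter algorithm by scaling, and suggested minimum flows and dynamic flows as further applications of the technique. On $G_T$ that algorithm depends logarithmically on the capacities, but not on $T$. We ask when the dependence on the horizon can be made logarithmic as well, if any dependence on the size of the graph is accepted.

Without costs, the source–sink problem is polynomial (Ford and Fulkerson, 1958). So is the minimization of the average cost over an infinite horizon (Orlin, 1984). With costs and a finite horizon the problem is NP-hard (Klinz and Woeginger, 2004), and it has an approximation scheme that extends the horizon (Fleischer and Skutella, 2007). Schlöter and Weismantel (2022) showed that a maximum dynamic flow of minimum cost can be chosen with a repeated structure when the horizon is large enough. Kamiyama (2025) studied fixed graphs with a constant flow value, and Kamiyama (2026) gave a hardness result for a fixed graph.

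We prove three results. In them $F$ is a computable function, and the exponent of $L$ is an absolute constant.

**THEOREM 1.2** *The feasibility and the optimal cost of a minimum cost dynamic flow problem can be determined in $F(m,\bar\tau)L^{O(1)}$ time. If the problem is feasible, there is an integer optimal flow whose value on any requested arc of $G_T$ can be computed within the same bound.*

**THEOREM 1.3** *The optimal cost of a source–sink problem can be computed in $F(m,\bar b)L^{O(1)}$ time, for arbitrary transit times.*

**THEOREM 1.4** *There is a fixed acyclic graph $G^*$, in which every source–sink path has three arcs, with the following property. It is PSPACE-complete to decide whether a source–sink problem on $G^*$ has a solution of cost at most a given number, even if the transit times are written in unary. If the costs are written in unary instead, the problem is PSPACE-complete under Turing reductions.*

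In view of Kamiyama (2026), we do not claim hardness on a fixed graph as new in itself. The point of Theorem 1.4 is the exact complexity class together with the unary restriction. It shows that "bounded" in the two positive results cannot be replaced by "polynomially bounded", unless P = PSPACE.

## 2. The kilter word

Assume that the problem is feasible. We first add artificial arcs. Choose a node $x_0$. Add a pair of arcs $(x,x_0)$ with transit time 0 for each $x\ne x_0$, and a pair of loops at $x_0$ with transit time 1. In each pair, one arc has bounds $[0,c_\infty]$ and cost $b_\infty$, and the other has bounds $[-c_\infty,0]$ and cost $-b_\infty$. Here

$$c_\infty=1+\sum_i|v(i)|+T\sum_a|l(a)|,\qquad b_\infty=nT\bar b+1 .$$

The artificial pairs form a spanning tree of $G_T$.

No optimal flow uses an artificial arc. Otherwise, its difference from a feasible flow of the original problem would contain a residual cycle of cost at most $nT\bar b-b_\infty<0$. In this section and the next, $m$ includes the artificial arcs, so $m\ge2n$. Put $w=m\bar\tau$.

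Given $\pi$, the *state* of an arc $e$ with $l(e)<c(e)$ is the sign $+$, $0$ or $-$ of $b^\pi(e)$. An arc with $l(e)=c(e)$ has the state "fixed". If $\theta+\tau(a)\ge T$, we give $(a,\theta)$ the state "absent". The letter $\sigma(\theta)$ lists the states of the arcs $(a,\theta)$, $a\in A$, and records whether $\theta$ is the first or the last period. We call $\sigma=\sigma(0)\cdots\sigma(T-1)$ the *kilter word* of $\pi$.

**THEOREM 2.1** *There are optimal potentials whose kilter word has the form $u_1^{k_1}\cdots u_r^{k_r}$, where the words $u_1,\dots,u_r$ have total length at most $K=2^{O(w^4)}$. The number $K$ is computable from $m$ and $\bar\tau$ alone.*

The proof compares a solution with its own shift in time. The monotonicity of the kilter conditions (Minty, 1960) yields a monotone quantity, and we show that this quantity keeps returning to a small set of values. A related argument, in which a monotone quantity prevents a basis from recurring, is used by Weiss (2008) for continuous linear programs.

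**LEMMA 2.1** *There are optimal potentials $\pi$, a spanning tree $R$ of $G_T$, numbers $\varepsilon,\delta>0$ and a function $g$ with $l\le g\le c$ such that:*

*(i) $g$ has net outflow $v(x)+\varepsilon$ at each node $(x,\theta)$ with $0<\theta<T-1$;*

*(ii) $b^\pi(e)=0$ on $R$, and $g(e)\in\{l(e),\,l(e)+\delta,\,c(e)-\delta,\,c(e)\}$ outside $R$;*

*(iii) $g(e)=l(e)$ in state $+$, $g(e)=c(e)$ in state $-$, and $l(e)<g(e)<c(e)$ in state $0$.*

*Proof.* Let $\varepsilon=1/(nT)$. Increase by $\varepsilon$ the supply of each node other than $(x_0,0)$, and compensate at $(x_0,0)$. The new problem is feasible: put the original arcs at their lower bounds and route the imbalances through the artificial tree. Take a flow, potentials $\pi$ and a tree $R$ for this problem as in Theorem 1.1.

The flow on a tree arc equals $k\pm k'\varepsilon$. Here $k$ is an integer, and $k'\in[1,nT-1]$ is the number of nodes that the arc separates from $(x_0,0)$. This flow is not an integer, so it lies strictly between the bounds, and $k$ lies within the bounds. Removing the perturbation therefore gives a feasible flow with all arcs in kilter. Hence $\pi$ is optimal for the unperturbed problem.

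Return to the perturbed flow. Move each non-tree arc in state $0$ away from its bound by $\delta$, sending flow around its fundamental cycle. For small $\delta$, the tree arcs stay strictly between their bounds. The result is $g$. ■

We keep these objects fixed. An arc *crosses* $\theta$ if its tail lies in a period less than $\theta$ and its head in a period at least $\theta$. At most $w$ arcs cross any $\theta$.

For $p\ge1$, write $e+p$ and $i+p$ for the arc $e$ and the node $i$ moved $p$ periods later. Put

$$\Delta g(e)=g(e+p)-g(e),\qquad \Delta\pi(i)=\pi(i+p)-\pi(i).$$

For $\bar\tau\le\theta\le T-\bar\tau-p$, define

$$E_p(\theta)=\sum_{e=(i,j)\text{ crosses }\theta}\Delta g(e)\,\Delta\pi(j).$$

**LEMMA 2.2** *The function $E_p$ is nonincreasing. If $E_p(\theta)=E_p(\theta+1)$, then $\sigma(\theta)=\sigma(\theta+p)$.*

*Proof.* Let $\theta$ and $\theta+1$ lie in the domain of $E_p$. Then neither $\theta$ nor $\theta+p$ is the first or last period, and no arc into or out of these periods is missing. By Lemma 2.1(i), $\Delta g$ has zero net outflow at each node of period $\theta$. Therefore

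$$\begin{aligned}
E_p(\theta)-E_p(\theta+1)
&=\sum_{e=(i,j):\ j\text{ in period }\theta}\Delta g(e)\Delta\pi(j)-\sum_{e=(i,j):\ i\text{ in period }\theta}\Delta g(e)\Delta\pi(j)\\
&=\sum_{e=(i,j):\ i\text{ in period }\theta}\Delta g(e)\bigl(\Delta\pi(i)-\Delta\pi(j)\bigr).
\end{aligned}$$

The term of $e$ in the last sum equals $\bigl(g(e+p)-g(e)\bigr)\bigl(b^\pi(e)-b^\pi(e+p)\bigr)$. If $e$ and $e+p$ have the same state, one of the two factors vanishes. If their states differ, Lemma 2.1(iii) shows that both factors are nonzero and have the same sign. ■

Let $Q=(2w\cdot3^{2w})^w$. A *window* is an interval of periods $[\alpha,\alpha+Q]$ with $\alpha-\bar\tau\ge1$ and $\alpha+Q+\bar\tau\le T-2$.

**LEMMA 2.3** *There is a set $\mathcal E$ of at most $(32wm^2Q^2+1)^{4m^2}$ numbers such that every window contains two periods $\theta<\theta+p$ with $E_p(\theta)\in\mathcal E$.*

*Proof.* Fix a window, and let $V$ be the set of nodes in periods $\alpha-\bar\tau,\dots,\alpha+Q+\bar\tau$. The set $V$ has at most $2mQ$ nodes and meets at most $2mQ$ arcs. Call a tree arc a *boundary arc* if exactly one of its ends is in $V$. There are at most $2w$ boundary arcs.

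Each component of the forest induced by $R$ on $V$ meets a boundary arc, because $R$ is connected. So the forest has at most $2w$ components. Choose a base node in each.

Let $e=(i,j)$ cross a period of the window. Both ends of $e$ lie in $V$. We make two observations.

(a) The potential $\pi(j)$ is the potential of its base node plus an integer combination of the costs $b(a)$. This follows by walking from the base node to $j$ in the forest, where the reduced costs are zero.

(b) The value $g(e)$ is a combination of the values of $g$ on the boundary arcs, with coefficients in $\{0,1,-1\}$, plus an integer combination of the numbers $\varepsilon,\delta,v(x),l(a),c(a)$. For a non-tree arc this is Lemma 2.1(ii). For a tree arc, delete $e$ from the forest and add the conservation equations over the component containing $i$. Every other arc with exactly one end in that component is a boundary arc or a non-tree arc.

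In both observations the integer coefficients have absolute value at most $2mQ$.

The arcs crossing a period $\theta$ of the window are $(a,\theta-k)$, where $a\in A$ and $1\le k\le\tau(a)$. The *type* of $\theta$ records, for each pair $(a,k)$, the base node in (a) and the coefficients of the boundary arcs in (b). There are at most $Q$ types. Hence two periods $\theta<\theta+p$ of the window have the same type.

For these periods, the base potentials and the boundary flows cancel in all the differences that occur in $E_p(\theta)$. Thus $E_p(\theta)$ is an integer combination of the products of one of $\varepsilon,\delta,v(x),l(a),c(a)$ with one of the costs. There are at most $4m^2$ such products, and the coefficients have absolute value at most $w(4mQ)^2$. Let $\mathcal E$ be the set of all such combinations. It does not depend on the window. ■

*Proof of Theorem 2.1.* For $1\le p\le Q$ and $\eta\in\mathcal E$, let $I(p,\eta)=\{\theta\mid E_p(\theta)=\eta\}$. By Lemma 2.2 this set is an interval, and the part of $\sigma$ on it has period $p$. By Lemma 2.3 every window meets one of these intervals.

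The ends of the intervals cut the horizon into at most $2Q|\mathcal E|+1$ segments. Each segment lies in one of the intervals or is disjoint from all of them. In the first case its word has the form $u^ku'$ with $|u|,|u'|\le Q$. In the second case it contains no window, so its length is at most $Q+2\bar\tau+2\le2Q$.

The total length required is therefore at most $2Q(2Q|\mathcal E|+1)$. Substituting the bound of Lemma 2.3 gives $K$. ■

## 3. The kilter word algorithm

Theorem 2.1 leaves a bounded number of possibilities for the words $u_i$. It remains to find the exponents, and we show that they are described by linear inequalities.

A word is *well formed* if its marks "first", "last", "fixed" and "absent" agree with the expanded network whose horizon is the length of the word. Let $\sigma$ be a well formed word of length $T$.

- A feasible flow *conforms* to $\sigma$ if it is at the lower bound in state $+$ and at the capacity in state $-$.
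- Potentials *conform* to $\sigma$ if the reduced cost is nonnegative in state $+$, zero in state $0$ and nonpositive in state $-$.

We call $\sigma$ *optimal* if a conforming flow and conforming potentials both exist. In that case every conforming flow is optimal, by Theorem 1.1. The word of Theorem 2.1 is optimal.

By an *automaton* we mean a nondeterministic finite automaton with integer weights on its transitions. Its *value* on a word is the least weight of an accepting run. Each letter defines a matrix of weights, and the value is obtained by multiplying these matrices in the $(\min,+)$ algebra. Put $S=2\cdot3^w$.

**LEMMA 3.1** *One can construct two automata, with at most $S$ states and weights of $L^{O(1)}$ bits, such that a well formed word of length $T$ is optimal if and only if both have a nonnegative value on it.*

*Proof.* Conformity to $\sigma$ amounts to new bounds $l',c'$ on the flow. By the standard cut condition (Ahuja, Magnanti and Orlin, 1993), a conforming flow exists if and only if every set $X$ of nodes of $G_T$ satisfies

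$$\sum_{e\text{ leaves }X}c'(e)-\sum_{e\text{ enters }X}l'(e)-\sum_{i\in X}v(i)\ge0 .$$

View $X$ as a sequence of sets $X_\theta\subseteq N$. Before reading $\sigma(\theta)$, the *cut automaton* stores $X_\theta,\dots,X_{\theta+\bar\tau-1}$. It guesses $X_{\theta+\bar\tau}$ and pays the terms belonging to the arcs $(a,\theta)$ and the nodes $(x,\theta)$. All its $2^{n\bar\tau}$ states are initial and accepting. Its value is the minimum of the left-hand side.

Next, form a graph $G(\sigma)$ on the nodes of $G_T$. It contains each arc $e$ in state $+$ or $0$, with length $b(e)$, and the reverse of each arc $e$ in state $-$ or $0$, with length $-b(e)$. Conforming potentials exist if and only if $G(\sigma)$ has no negative cycle. Equivalently, $\sum_e b(e)\chi(e)\ge0$ for every circulation $\chi$ with values in $\{-1,0,1\}$ that is nonnegative in state $+$, nonpositive in state $-$ and zero on fixed arcs.

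Before reading $\sigma(\theta)$, the *cycle automaton* stores $\chi$ on the arcs crossing $\theta$. It guesses permitted values $\chi(a,\theta)$ that satisfy conservation in period $\theta$, and pays their cost. It starts and ends in the zero state and has at most $3^w$ states. ■

Put $\Pi=2S^3\cdot S!$. The next lemma is a form of a known property of $(\min,+)$ powers (see Nachtigall, 1997). We include the proof.

**LEMMA 3.2** *Let $Y$ be a matrix of order at most $S$ over $\mathbb Z\cup\{\infty\}$, viewed as a weighted digraph. Let $Y_q(\alpha,\beta)$ be the least weight of a walk of $\Pi$ steps from $\alpha$ to $\beta$ that visits $q$. For all $k\ge1$,*

$$Y^{k\Pi}(\alpha,\beta)=\min_q\bigl\{Y_q(\alpha,\beta)+(k-1)Y^\Pi(q,q)\bigr\},$$

*where $q$ ranges over the vertices for which $Y_q(\alpha,\beta)$ and $Y^\Pi(q,q)$ are finite.*

*Proof.* Each expression on the right is the weight of a walk of $k\Pi$ steps. Conversely, take a lightest such walk and mark one visit to each of its vertices. The marks cut it into at most $S+1$ pieces. Remove simple cycles from each piece until it is a path.

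The remaining walk has fewer than $S^2$ steps and visits the same vertices. Thus the removed cycles can be reinserted with any multiplicities. Let $C$ be a removed cycle of least mean weight. Whenever $|C|$ removed cycles different from $C$ have the same length $j$, replace them by $j$ copies of $C$. This preserves the number of steps and does not increase the weight.

In the end, fewer than $S^2+S^3\le\Pi$ steps lie outside the copies of $C$. Since $|C|$ divides $\Pi$, we can set aside copies of $C$ with $(k-1)\Pi$ steps in total. Let $q$ be a vertex of $C$. These copies weigh at least $(k-1)Y^\Pi(q,q)$, and the rest weighs at least $Y_q(\alpha,\beta)$. ■

A *scheme* is an expression

$$\sigma_k=u_0\,\omega_1^{k_1}\,u_1\cdots\omega_r^{k_r}\,u_r$$

in integer variables $k_1,\dots,k_r\ge1$, where $r\ge0$ and each $\omega_i$ is the $\Pi$-th power of a nonempty word. We require that $|u_0|\ge1$, that $|u_r|\ge\bar\tau$, and that the word for $k=(1,\dots,1)$ is well formed and has length at most $7\Pi K$. Then $\sigma_k$ is well formed for every $k$. The number of schemes is bounded in terms of $m$ and $\bar\tau$.

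By Lemma 3.2, the value on $\sigma_k$ of an automaton with at most $S$ states is a minimum of affine functions of $k$. There is one function for each choice of the states between consecutive factors and of a state $q$ for each power. Hence the value is nonnegative if and only if $k$ satisfies a system of linear inequalities.

If $T\le\bar\tau$, we solve the problem directly in $G_T$. Otherwise we use the following algorithm.

```
ALGORITHM KILTER WORD;
BEGIN
  IF the problem is infeasible THEN STOP;
  add the artificial arcs;
  construct the cut automaton and the cycle automaton;
  FOR each scheme DO
  BEGIN
    write the inequalities in k which state that both automata
      have a nonnegative value on σ_k;
    add the constraints k ≥ 1 and |σ_k| = T;
    IF this system has an integer solution k THEN
    BEGIN
      σ := σ_k;
      compute the cost of the flows that conform to σ;
      RETURN σ (as a scheme with exponents) and this cost;
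    END;
  END;
END.
```

*Proof of Theorem 1.2.* In this proof, "bounded" means bounded by a computable function of $m$ and $\bar\tau$.

*Finding an optimal word.* Feasibility is tested by the cut automaton of the original network, on the word in which no arc has state $+$ or $-$. Repeated squaring evaluates it with $O(\bar\tau+\log T)$ matrix products.

Suppose the problem is feasible, and take the word of Theorem 2.1. Set aside its first letter and its last $\bar\tau$ letters. What remains is a product of powers of words of total length at most $3K$. Write each power $u^k$ as $(u^\Pi)^{\lfloor k/\Pi\rfloor}u^{k\bmod\Pi}$, omitting the first factor if $k<\Pi$. This shows that the word arises from a scheme, because $1+\bar\tau+6\Pi K\le7\Pi K$.

Hence some system has an integer solution. By Lemma 3.1, any solution gives an optimal word. Each system has a bounded number of variables and constraints. An integer program with $r$ variables can be solved in $r^{O(r)}$ times a fixed polynomial of its size (Lenstra, 1983; Kannan, 1987). This gives the required running time.

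*Computing the cost.* Let $d(i)$ be the least length of a path in $G(\sigma)$ that ends at $i$, the empty path included. Then $\pi=-d$ conforms to $\sigma$. Put $\varphi(e)=c(e)$ in state $-$ and $\varphi(e)=l(e)$ otherwise. Every conforming flow has cost

$$\sum_iv(i)\pi(i)+\sum_eb^\pi(e)\varphi(e)=\sum_eb(e)\varphi(e)-\sum_i\kappa(i)d(i),$$

where $\kappa(i)$ is $v(i)$ minus the net outflow of $\varphi$ at $i$. The first sum on the right is obtained by counting letters. The number $\kappa(x,\theta)$ depends only on $x$ and on the letters in periods $\theta-\bar\tau,\dots,\theta$.

To obtain $d(x,\theta)$, mark $x$ in the letter $\sigma(\theta)$. Modify the cycle automaton so that $\chi$ is a unit flow from a guessed node to the marked node. One extra bit records whether the guess has been made, so $S$ states suffice. Since $G(\sigma)$ has no negative cycle, the value is $d(x,\theta)$.

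Suppose the mark is at a given position in the $j$-th copy of $\omega_i$, where $1<j<k_i$. The marked word contains $\omega_i^{j-1}$, then a marked copy of $\omega_i$, then $\omega_i^{k_i-j}$. By Lemma 3.2, $d(x,\theta)$ is the minimum of a bounded number of affine functions of $j$, while $\kappa(x,\theta)$ does not depend on $j$. The sum over $j$ therefore splits into a bounded number of arithmetic series. The periods not covered in this way are bounded in number and are treated one at a time.

*Computing the flow.* Define one conforming flow by bisection, beginning with the interval of all periods. Let $\theta^*$ be the middle period of the current interval. Consider, in a fixed order, the unassigned arcs whose tail is no later than $\theta^*$ and whose head is no earlier than $\theta^*$. Assign to each the least value that still permits a conforming flow. This value is an integer, by Theorem 1.1. Then treat the intervals on the two sides of $\theta^*$ in the same way.

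No unassigned arc joins the two sides, so the choices on one side do not affect the other. To find the flow on a given arc, it is enough to follow one branch of the recursion. This involves $O(w\log T)$ assignments.

Each assigned value is found by binary search on the capacity of the arc, using the cut automaton with the modified bounds. Only $O(\bar\tau\log T)$ letters are modified, and the powers between them are evaluated by repeated squaring. The total time is again $F(m,\bar\tau)L^{O(1)}$. ■

## 4. Bounded costs

In the source–sink problem, costs and transit times can be exchanged. We derive this from the following classical result, in which $|f|$ is the value of a flow $f$.

**THEOREM 4.1** (Ford and Fulkerson, 1958) *Consider a network with sources, sinks, capacities and nonnegative integer transit times $h$. The maximum value of a dynamic flow with $\Lambda$ periods equals the maximum of $\Lambda|f|-\sum_eh(e)f(e)$ over all static flows $f$ from the sources to the sinks.*

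Let $\mathrm{OPT}(D)$ be the optimal cost of the source–sink problem with value $D$. For an integer $\Lambda\ge0$, put

$$W(\tau,b;T,\Lambda)=\max_D\{\Lambda D-\mathrm{OPT}(D)\},\tag{1}$$

where $D$ ranges over the feasible values. The function $\mathrm{OPT}$ is convex and piecewise linear, with integer breakpoints. Its slopes are lengths of shortest augmenting paths in $G_T$, so they are integers in $[0,nT\bar b]$. Thus, for feasible $D$,

$$\mathrm{OPT}(D)=\max\{\Lambda D-W(\tau,b;T,\Lambda)\mid\Lambda=0,1,\dots,nT\bar b\}.\tag{2}$$

Both (1) and (2) maximize a concave function of one integer, which can be done by binary search.

Let $G_{T,\Lambda}$ have the nodes $(x,\theta,\gamma)$ with $0\le\theta<T$ and $0\le\gamma<\Lambda$. For $a=(x,y)$, it has an arc of capacity $c(a)$ from $(x,\theta,\gamma)$ to $(y,\theta+\tau(a),\gamma+b(a))$ whenever both nodes exist.

**LEMMA 4.1** *The number $W(\tau,b;T,\Lambda)$ is the maximum flow value from the copies of $s$ to the copies of $t$ in $G_{T,\Lambda}$. Consequently,*

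$$W(\tau,b;T,\Lambda)=W(b,\tau;\Lambda,T).$$

*Proof.* Apply Theorem 4.1 to the network $G_T$, with the costs $b$ as transit times. Its expansion over $\Lambda$ periods is $G_{T,\Lambda}$. The definition of $G_{T,\Lambda}$ is symmetric in $(\tau,T)$ and $(b,\Lambda)$. ■

*Proof of Theorem 1.3.* Feasibility is decided in polynomial time by Theorem 4.1. By (2) and Lemma 4.1, it is enough to compute $O(L)$ values $W(b,\tau;\Lambda,T)$. The value for $\Lambda=0$ is zero.

For $\Lambda\ge1$, take $G$ with transit times $b$, costs $\tau$ and horizon $\Lambda$. Put $D'=\Lambda\sum_ac(a)$, and add an arc $(s,t)$ with transit time 0, capacity $D'$ and cost $T$. The least cost of sending $D'$ units is then $TD'-W(b,\tau;\Lambda,T)$. All transit times are at most $\bar b$, so Theorem 1.2 applies. ■

## 5. Unary transit times

We prove Theorem 1.4 in three steps. First, costs allow us to imitate negative transit times. Second, a minimum cost circulation can evaluate reachability with several levels of negation. Third, a fixed number of such levels is enough to evaluate quantified Boolean formulas.

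### 5.1. Negative transit times

A *network with shifts* has zero lower bounds, capacities, costs of either sign, and an integer *shift* $d(a)$ of either sign in place of each transit time. Its expansion over $H$ periods is defined as in Section 1.

**LEMMA 5.1** *Let a network with shifts be given, together with $H$ and an integer $\Delta>\max_a|d(a)|$. In polynomial time one can construct a source–sink problem whose optimal cost is a known constant plus the least cost of a circulation in the expansion. Its transit times are less than $2\Delta$. Its graph depends only on the given graph, is acyclic, and has three arcs on every source–sink path.*

*Proof.* Let the network have $n$ nodes, and let $U$ be the sum of its capacities. At each node add a loop with shift 0, cost 0 and capacity $U$. By filling these loops, every circulation extends to one in which exactly $U$ units enter and leave each node in each period.

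Put $D=nUH$, $T=H+\Delta$ and $\mu=D\bar b+1$. For each node $x$, create nodes $x',x''$ and arcs $(s,x')$, $(x'',t)$ with capacity $U$, transit time 0 and cost 0. For each arc $a=(x,y)$, including the new loops, create an arc $(x',y'')$ with

$$\text{capacity } c(a),\qquad\text{transit time }\Delta+d(a),\qquad\text{cost }\mu(\Delta-d(a))+b(a)\ge0 .$$

Consider an integer flow of value $D$. A unit that leaves $s$ in period $\theta\ge0$ and uses the arc made from $a$ reaches $t$ in period $\Delta+\theta'$, where $\theta'=\theta+d(a)\le H-1$. It pays

$$\mu\Delta+\mu(\theta-\theta')+b(a).$$

At most $nU$ units share a value of $\theta$, and at most $nU$ share a value of $\theta'$. Summing over all units gives

$$\sum\theta\ \ge\ nU\,\frac{H(H-1)}2\ \ge\ \sum\theta'.$$

Equality holds throughout exactly when all source arcs are saturated for $0\le\theta<H$ and all sink arcs are saturated for $0\le\theta'<H$. These flows correspond to the extended circulations, and their cost is $\mu\Delta D$ plus the cost of the circulation.

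Any other integer flow costs at least $\mu\Delta D+\mu-D\bar b>\mu\Delta D$. This is more than the cost of the flow obtained from the zero circulation. ■

### 5.2. Reachability with negation

A *program* is a directed graph whose nodes are divided into levels $1,\dots,q$. Some nodes are *start nodes*, and one node is the *goal*. Each arc joins two nodes of the same level and has an integer shift. An arc with shift 0 may have an *inhibitor*, which is a node of a lower level.

Expand the program over $H$ periods. The following notions are defined level by level. An arc $(a,\theta)$ is *closed* if $a$ has an inhibitor $y$ and $(y,\theta)$ is active; otherwise it is *open*. A node $(x,\theta)$ is *active* if it can be reached along open arcs from some copy of a start node. Let $\mathrm{act}(x)$ be the number of periods in which $x$ is active.

**LEMMA 5.2** *Fix a program, apart from the values of its shifts. Given the shifts and $H$, one can construct in polynomial time a network with shifts, on a fixed graph, and integers $\lambda_y$ such that the least cost of a circulation over $H$ periods is*

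$$-\sum_{y\text{ inhibitor}}\lambda_y\,\mathrm{act}(y)-\mathrm{act}(\text{goal}).$$

*The shifts of the network are zero or, up to sign, shifts of the program.*

*Proof.* Take a forward copy of the program, with nodes $x^+$, and a backward copy, with nodes $x^-$. In the backward copy all arcs are reversed and all shifts are negated. Make the following additions, all with shift 0.

1. For each start node $x$, add an arc $(x^-,x^+)$, on the level of $x$.
2. In both copies, replace each arc with an inhibitor $y$ by a path of three arcs on the same level, called a *gate*. If $(u,u')$ is its middle arc, add two *control arcs* $(y^+,u)$ and $(u',y^-)$. They have the level of the gate, and their *controlling node* is $y$.
3. Add a control arc $(\text{goal}^+,\text{goal}^-)$ of level $q+1$, controlled by the goal.

Let $\eta$ be the number of control arcs. Put

$$C_i=(\eta H+1)^{q+1-i},\qquad\rho_{q+1}=1,\qquad\rho_i=C_i\rho_{i+1}.$$

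All arcs of level $i$ have capacity $C_i$. Control arcs of level $i$ have cost $-\rho_i$, and all other arcs have cost 0. In the expansion, the control arcs above level $i$ have total capacity less than $C_i$. Together they can therefore earn less than $\rho_i$.

Call a copy of a control arc *correct* if it is saturated when its controlling node is active in that period, and empty otherwise. It suffices to prove that all control arcs are correct in every integer optimal circulation. The formula then holds with $\lambda_y$ equal to the sum of $\rho_iC_i$ over the control arcs of the gates inhibited by $y$.

*There is a circulation with all control arcs correct.* Consider a closed gate of level $i$ in period $\theta$, with inhibitor $y$. Choose an open path from a copy of a start node to $(y,\theta)$. Send $C_i$ units along its forward copy, through the two control arcs and the middle arc of the gate, and back along its backward copy. The arc from step 1 closes the cycle. In the same way, send one unit for each active copy of the goal.

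The middle arc of a closed gate carries only its own $C_i$ units. The paths on level $i$ serve control arcs of higher levels, so together they carry less than $C_i$. Hence all capacities are respected.

*A circulation with an incorrect control arc costs more.* Take an integer circulation, and let $i$ be the lowest level with an incorrect control arc. Consider a gate below level $i$. If it is closed, its control arcs fill the middle arc, so its first and third arcs are empty. If it is open, its control arcs are empty and it behaves as an ordinary arc.

No open arc leads from an active node to an inactive one, and all copies of start nodes are active. So, on each level below $i$, no flow enters the set of inactive nodes $(x^+,\theta)$. Consequently none leaves it. Likewise, no flow leaves the set of inactive nodes $(x^-,\theta)$, and consequently none enters it.

It follows that a control arc of level $i$ is empty whenever its controlling node is inactive. Each incorrect arc of level $i$ therefore carries too little. Compared with the correct circulation, at least $\rho_i$ is lost on level $i$, and less than $\rho_i$ is gained on the higher levels. ■

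### 5.3. Quantified Boolean formulas

Deciding the truth of a quantified Boolean formula in prenex conjunctive normal form is PSPACE-complete (Stockmeyer and Meyer, 1973). We use two further known facts.

- The work tape of a Turing machine using space $z$ can be simulated by three counters with values $2^{O(z)}$, using increments, decrements of positive counters and zero tests (Fischer, Meyer and Rosenberg, 1968).
- The binary digits of an integer $0\le j<2^\nu$ can be computed in space $O(\log\nu)$ from its residues modulo the first $\nu$ primes (Chiu, Davida and Litow, 2001).

The idea that a machine with little memory and a long clock can decide PSPACE problems is due to Cai and Furst (1991). Reading such a clock through its residues is the method of Göller and Lohrey (2013) for one-counter systems. We carry out both ideas with one fixed program.

**LEMMA 5.3** *There is a program, fixed apart from its shifts, with the following property. From a quantified Boolean formula of length $\nu$ one can compute in polynomial time a number $H$, shifts of absolute value $\nu^{O(1)}$, and the numbers $\mathrm{act}(y)$ for all inhibitors $y$, such that $\mathrm{act}(\text{goal})\ge1$ if and only if the formula is true.*

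*Proof.* Write the formula as a string of $\nu$ bits followed by the end mark 2. By the Chinese remainder theorem, choose $J>2^\nu$, with polynomially many bits, such that the residue of $J-1$ modulo the $i$-th odd prime is the $i$-th symbol of this string.

*A machine.* Consider a deterministic machine with a work tape, two counters $z_0,z_1$, and a register $j$ that can only be incremented. The tape is initially empty, and $z_0=z_1=j=0$. The machine may test the two conditions

$$z_0=j\bmod(z_0+z_1+1),\qquad z_0=(J-1-j)\bmod(z_0+z_1+1).\tag{3}$$

By trying all pairs with $z_0+z_1=p-1$, it finds the residues of $j$ and of $J-1-j$ modulo $p$. Their sum gives the residue of $J-1$. Thus, in space $O(\log\nu)$, the machine can read any symbol of the formula. While $j<2^\nu$, it can also read any binary digit of $j$.

Let the formula have $r\le\nu$ quantifiers. Its evaluation tree has leaves $0,\dots,2^r-1$, with the outermost variable as the leading digit. The machine evaluates the quantifier-free part at the current leaf $j$ and puts $h=0$. It maintains the truth value of the subtree of height $h$ containing $j$, and repeats the following step while $h<r$.

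- If the digit of weight $2^h$ in $j$ is 1, or if the current value decides the parent (true under $\exists$, false under $\forall$), it keeps the value and increases $h$ by one.
- Otherwise it increments $j$ until that digit becomes 1, evaluates the new leaf, and puts $h=0$.

A right subtree is entered only if its left sibling has failed to decide the parent. The parent then has the value of the right subtree, so the procedure is correct. The machine accepts if the value at $h=r$ is true. It uses space $O(\log\nu)$ and keeps $j<2^r<J$.

Replace the work tape by counters $z_2,z_3,z_4$. We obtain one fixed counter machine. Choose $M=\nu^{O(1)}$, $M\ge2$, so that all five counters and the sum $z_0+z_1$ stay below $M$.

*The periods.* Put $H=JM^5$, and identify each period with the values of the counters and the register by

$$\theta=z_0+z_1M+\dots+z_4M^4+jM^5.$$

Changing a counter or the register by one is then a shift by $\pm M^i$, where $i\le5$.

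Call a set of periods a *test* if it is the set on which some node of the program is active. The complement of a test is a test: on a higher level, feed a new node from a start node through an inhibited arc. Therefore an arc can be made conditional on any test of sufficiently low level, by putting it in series with an arc inhibited by the complement.

*Zero tests.* An arc with shift $M^i$ from a start node gives the test $\theta\ge M^i$. Its complement gives $\theta<M^i$, which includes the tests $\theta=0$ and $j=0$. In the same way, the shift $-M^5$ gives the test $j=J-1$. For $i\le4$, feed a node under the condition $\theta<M^i$, and give it a loop with shift $M^{i+1}$. This node is active exactly when $z_i=0$.

*The tests (3).* Take two nodes $\alpha,\beta$. Feed $\alpha$ from a start node under the conditions $j=0$ and $z_0=0$, and add the following steps.

| from | condition | change | to |
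|---|---|---|---|
| $\alpha$ | $z_1>0$ | $z_0+1,\ z_1-1,\ j+1$ | $\alpha$ |
| $\alpha$ | $z_1=0$ | none | $\beta$ |
| $\beta$ | $z_0>0$ | $z_0-1,\ z_1+1$ | $\beta$ |
| $\beta$ | $z_0=0$ | $j+1$ | $\alpha$ |

These steps preserve $z_0+z_1$, which is less than $M$ at the start. Between consecutive visits to $\alpha$, the register increases by one and $z_0$ increases by one modulo $z_0+z_1+1$. Hence $\alpha$ is active exactly when $z_0+z_1<M$ and the first condition in (3) holds. For the second condition, start from $j=J-1$ and decrease $j$ instead.

Each of these two tests holds in $JM^4$ periods. The tests $z_i=0$, $\theta<M^i$ and $j=J-1$ hold in $H/M$, $M^i$ and $M^5$ periods, respectively. Every inhibitor represents one of these tests or its complement, so all the numbers $\mathrm{act}(y)$ are known.

*The top level.* Take one node for each control state of the counter machine, and represent its instructions by shifts and tests. Feed the initial state from a start node under the condition $\theta=0$. The active copies of the control states are exactly the configurations of the computation. Let the goal be the accepting state. ■

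*Proof of Theorem 1.4.* Apply Lemmas 5.3, 5.2 and 5.1 in this order, with $\Delta=2M^5$. We obtain a source–sink problem on a fixed graph $G^*$, with transit times $\nu^{O(1)}$. Its optimal cost is $B-\mathrm{act}(\text{goal})$, where $B$ is computable in polynomial time. The formula is true if and only if this cost is at most $B-1$. This proves hardness for unary transit times.

Now suppose that we can decide the problem on $G^*$ with unary costs. Take an instance with unary transit times $\tau$. Binary search and (1) give the values $W(b,\tau;\Lambda,T)$. Lemma 4.1 and (2) then give the optimal cost of the instance. This is the required Turing reduction.

It remains to show membership in PSPACE. Feasibility is decided by Theorem 4.1. By (2) and Lemma 4.1, it suffices to compute maximum flow values in $G_{T,\Lambda}$.

Replace each arc by parallel arcs of capacity one. By the standard reduction, the existence of a given number of arc-disjoint paths becomes a perfect matching problem in a bipartite graph. This graph has $2^{O(L)}$ vertices, and adjacency in it can be tested in time $L^{O(1)}$.

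Bipartite perfect matching on $Z$ vertices has uniform circuits of size $Z^{O(\log Z)}$ and depth $O(\log^2Z)$ (Fenner, Gurjar and Thierauf, 2016). It can therefore be decided in space $(\log Z)^{O(1)}$, which is $L^{O(1)}$ here. ■

**COROLLARY 5.1** *If the graph is part of the input, the decision version of the source–sink problem is PSPACE-complete even for acyclic networks in which every transit time is 1.*

*Proof.* In the instances above, add 1 to every transit time and 3 to the horizon. This preserves the optimal cost, because every source–sink path has three arcs. Then replace each arc by a path of arcs with transit time 1 and the same capacity, charging the cost on the first arc. The new graph has polynomial size. ■

## 6. Conclusions and remarks

On a fixed graph, the optimal cost of the source–sink problem can be computed in polynomial time when either the transit times or the costs are bounded by a constant. For bounded transit times, the algorithm also handles lower bounds, storage costs and many supplies and demands. In particular, it solves the minimum dynamic flow problem with positive lower bounds. For this, give all arcs cost 0, supply a sufficiently large amount at $s$, and add an arc $(s,t)$ with transit time 0, large capacity and cost $-1$ for the amount that is not needed.

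Theorem 1.4 limits what scaling, or any other technique, can achieve for dynamic flows with costs. Unless P = PSPACE, no exact algorithm is polynomial in the logarithms of the data on every fixed graph. Under the same assumption, the factor $F(m,\bar\tau)$ cannot be polynomial in $\bar\tau$ for every fixed $m$. By Corollary 5.1, it cannot be polynomial in $m$ for $\bar\tau=1$ either.

The factor given by our proof is triply exponential in $m\bar\tau$, so the algorithm is not practical, although the bound in Theorem 2.1 is singly exponential. We leave open whether the running time can be made singly exponential too. Theorem 1.3 gives the optimal cost but not an optimal flow. Finally, our hardness proof uses large capacities and does not determine the complexity on a fixed graph with unit capacities.
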